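\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\grad}{\nabla}
\newcommand{\Hess}{\nabla^2}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Val}{\mathsf{E}}
\newcommand{\ALG}{\mathsf{ALG}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
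\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Near-Global Optimality of the Difference-of-Convex Algorithm\\
on Random Box-Constrained Quadratic Programs\\ by Choice of Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how good a solution the difference-of-convex algorithm (DCA) can be made to find by the choice of DC decomposition. Consider maximizing over $[-1,1]^n$ a quadratic form with i.i.d.\ centered Gaussian or bounded coefficients. For every $\eps>0$ we construct a decomposition with which classical DCA, started from an explicit point near the origin, attains a fraction $1-\eps$ of the global optimum with probability tending to one. The convex component is drawn once, independently of the instance. The objective is not modified, and the iteration uses no schedule, memory, or restart. The number of iterations is independent of $n$, although our bound is large and not explicit in $\eps$. The comparison with the global optimum uses Lopatto's recent theorem on the Sherrington--Kirkpatrick model. For Gaussian forms of any degree, the construction reaches the value of the stochastic control problem that governs incremental message passing. If the degree is even and the extended Parisi functional has a minimizer, this value is optimal among instance-independent convex components with dimension-free Hessian bounds, for boundedly many iterations from a Lipschitz initialization. The results follow from a deterministic criterion, which bounds the total descent of DCA from below in terms of the negative curvature of the objective relative to a convex geometry. They also hold for damped DCA with any relaxation parameter.
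\end{abstract}

\noindent\textbf{Keywords.}
DCA, DC decomposition, Hessian metric, global optimization, box-constrained quadratic programming, spin glass.

\medskip
\noindent\textbf{MSC 2020.}
90C26, 90C20, 60B20, 82B44.

\section{Introduction}
\label{sec:intro}

A difference-of-convex (DC) program asks for a minimizer of $f=g-h$, with $g$ and $h$ convex. When $h$ is differentiable, the DC algorithm (DCA) of Pham Dinh and Le Thi \cite{PhamLeThi1997,LeThiPham2018} is the iteration
\begin{equation}
\label{eq:dca}
x_{k+1}\in\argmin_x\bigl\{g(x)-\ip{\grad h(x_k)}{x}\bigr\}.
\end{equation}
Adding one convex function to both $g$ and $h$ preserves the problem and changes the algorithm. The general theory promises only critical points. Nevertheless, DCA is often reported to find global solutions when the decomposition and the starting point are well chosen, and how to choose them is a standing question in the field \cite{LeThiPham2018,LeThiPham2024}.

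Existing criteria for decompositions concern the tightness of the convex models \cite{BomzeLocatelli2004,AhmadiHall2018} or the speed of convergence. DCA is a Bregman proximal method \cite{Faust2023}, and Niu \cite{Niu2026} showed that a damped version of it discretizes the gradient flow of $f$ in the metric $\Hess g$. He proposed to treat the choice of decomposition as the design of this metric, and related the local rate to the spectrum of $(\Hess g)^{-1}\Hess f$ at a minimizer. Since the metric determines the path, it can also influence where the path ends. We ask whether metric design can give DCA a global guarantee on a class of highly nonconvex problems.

We study the maximization of a random form $H$ over the box $Q=[-1,1]^n$, that is, the minimization of $f=\chi_Q-H$, where $\chi_Q$ is the indicator function of $Q$. We consider two models:
\begin{align*}
\text{(G)}\quad &H(x)=n^{-(p+1)/2}\sum_{i_1,\dots,i_p}J_{i_1\cdots i_p}x_{i_1}\cdots x_{i_p},\qquad p\ge2,\\
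\text{(B)}\quad &H(x)=\sqrt2\,n^{-3/2}\sum_{i<i'}J_{ii'}x_ix_{i'},\qquad p=2.
\end{align*}
The coefficients are i.i.d. They are standard Gaussian in (G), and have a fixed bounded law with mean zero and variance one in (B). For $p=2$ this is the Sherrington--Kirkpatrick (SK) problem, a random instance of an NP-hard quadratic program. With random signs as coefficients, it is centered Max-Cut on a dense random graph. An event holds \emph{with high probability} if its probability tends to one as $n\to\infty$.

We use decompositions of the form
\begin{equation}
\label{eq:decomposition}
g=\phi+\chi_Q,\qquad h=\phi+H.
\end{equation}
The usual choice, a large multiple of $\norm{x}^2$, turns DCA into the projected gradient method. Our main result is that, for $p=2$ and every $\eps>0$, there are a smooth random function $\phi$, independent of $J$, and a number $K$, independent of $n$, such that with high probability
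\[
H(x_k)\ge(1-\eps)\max_QH\qquad\text{for all }k\ge K.
\]
The starting point is a small vector computed from one gradient of $H$.

Other algorithms are known to reach this value. Following Subag's Hessian-based method on the sphere \cite{Subag2021}, Montanari \cite{Montanari2019} gave an incremental message passing algorithm that is near-optimal for the SK problem under an assumption on the Parisi measure. That assumption has since been proved by Lopatto \cite{Lopatto2026}; see Chen \cite{Chen2026} for zero temperature and \cite{Herman2026} for a fully polynomial algorithm. El Alaoui, Montanari and Sellke \cite{AMS2021} treated higher degrees through a stochastic control problem, and Huang and Sellke \cite{HuangSellke2025} proved the corresponding limit on Lipschitz algorithms. Jekel, Sandhu and Shi \cite{JSS2025} obtained the SK value by moving along top Hessian eigenvectors of an objective corrected by a potential. These algorithms were designed for the problem, and use memory terms or eigenvectors together with a prescribed time schedule. What is new here is that the value is reached by the autonomous first-order descent iteration \eqref{eq:dca}, applied to the original objective. We know of no earlier result of this kind for DCA or for mirror descent with a fixed kernel.

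The mechanism is easiest to see for the flow $\Hess\phi(x)\dot x=\grad H(x)$ of \cite{Niu2026}. Take $\phi=e^{MW}/M$, where $W$ has convex sublevel sets and $M$ is large. The metric is much stiffer across the level sets of $W$ than along them. The trajectory therefore spends most of its time near points where $\grad H=\mu\grad W$, and there it gains $\mathrm{d}H=\mu\dd W$. Suppose that $\Hess H-\Hess W$ has many positive eigenvalues everywhere. Then such points are unstable when $\mu<1$, and $H$ should grow at least as fast as $W$. A related comparison of a multiplier with the edge of the Hessian spectrum underlies Sellke's analysis of Langevin dynamics on the sphere \cite{Sellke2024}.

Two difficulties remain. First, a deterministic iteration may linger near unstable points. The familiar remedy is to perturb the iterates \cite{Jin2017}, but we keep the iteration intact and place the perturbations in the metric. Second, $W$ must increase by the full optimal value while keeping its sublevel sets convex. We obtain it from the marginal laws of a bounded martingale, which increase in convex order.

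\paragraph{Contributions.}
\begin{enumerate}
\item We prove a deterministic criterion for decomposition quality (Theorem~\ref{thm:criterion}). Under derivative bounds, a lower bound on a radial derivative, and the curvature comparison just described, an explicit decomposition makes DCA gain almost the whole increment of $W$.
\item We construct a suitable $W$ from the control problem of \cite{AMS2021}. It follows that DCA and damped DCA come within $\eps$ of the value of that problem in models (G) and (B), from any sufficiently small starting point whose objective value is bounded away from zero and positive (Theorem~\ref{thm:main}).
\item For $p=2$, we deduce near-global optimality, using \cite{Lopatto2026} (Theorem~\ref{thm:global}). For even $p$ in model (G), we deduce from \cite{HuangSellke2025} that the construction is optimal among the regular schemes of Definition~\ref{def:regular}, provided that the extended Parisi functional has a minimizer (Proposition~\ref{prop:optimal}).
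\end{enumerate}
These are results on what a decomposition can achieve. Our iteration bound is exponential in a large parameter that we do not quantify, and we make no claim of practical efficiency.

Section~\ref{sec:construction} defines the decomposition and proves an energy inequality. Section~\ref{sec:analysis} proves the deterministic criterion. Section~\ref{sec:guides} constructs $W$, and Section~\ref{sec:random} treats random objectives.

\section{Construction of the Decomposition}
\label{sec:construction}

We use the normalized quantities
\[
\av{u}=\frac1n\sum_iu_i,\qquad \ip{u}{v}=\frac1n\sum_iu_iv_i,\qquad \norm{u}^2=\ip{u}{u},\qquad \norm{u}_4^4=\av{u^4}.
\]
Gradients and Hessians refer to this inner product, which does not affect the iteration \eqref{eq:dca}. We write $\norm{u}_G^2=\ip{Gu}{u}$ and $(u\otimes u)v=\ip{u}{v}u$. Scalar functions act on vectors coordinatewise. For an index set $S$, the symbol $|S|$ denotes its cardinality \emph{divided by $n$}, and $u_S$ is $u$ with the coordinates outside $S$ set to zero.

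\subsection{Guides and standing assumptions}

\begin{definition}
\label{def:guide}
A \emph{guide} is a function
\[
W(x)=F\bigl(\av{\psi_1(x)},\dots,\av{\psi_m(x)}\bigr),
\]
where $F:\R^m\to\R$ is smooth with positive partial derivatives, the $\psi_l:\R\to\R$ are smooth, even and convex, and none of these depends on $n$. Write $F_l(x)$ for $\partial_lF$ evaluated at the displayed argument, and set
\[
D(x)=\diag\Bigl(\sum_{l=1}^mF_l(x)\psi_l''(x)\Bigr).
\]
We require constants $\Lambda,c_0>0$ such that, for all $n$ and $x\in Q$,
\begin{equation}
\label{eq:guide}
\Hess W(x)+\Lambda\,\grad W(x)\otimes\grad W(x)\succeq D(x)\succeq c_0I.
\end{equation}
\end{definition}

Thus $\grad W=\sum_lF_l\psi_l'$, and $\Hess W-D$ has rank at most $m$. On $Q$, the function $W$, the coordinates of $\grad W$, and the norm of $\Hess W$ are bounded uniformly in $n$. Positive multiples of guides are guides.

In this section and the next, we fix a guide $W$ and numbers $r_0<r_1$, $L,\gamma,\kappa>0$, $\rho\in(0,1)$ and $\eps\in(0,1/10]$. We call these the \emph{data}. Adding a constant to $W,r_0,r_1$, we assume $W\ge1$ on $Q$. Put
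\[
I(x)=\{i:|x_i|\le1-\rho\}.
\]
The objective $H\in C^3(\R^n)$ and the starting point $x_0\in Q$ are deterministic for now. We assume $W(x_0)\le r_0$ and the following.
\begin{enumerate}
\item[(A1)] On $Q$, the function $H$ and the operator norms of its first three derivatives are bounded by $L$.
\item[(A2)] If $x\in Q$, $W(x)\le r_1$ and $H(x)\ge H(x_0)$, then $\ip{\grad H(x)}{x_{I(x)}}\ge\gamma$.
\item[(A3)] If $x\in Q$ and $r_0\le W(x)\le r_1$, then the principal submatrix of $\Hess H(x)-D(x)$ on $I(x)$ has at least $\kappa n$ positive eigenvalues.
\end{enumerate}

\subsection{The convex component}

The construction has three parameters, chosen in this order: a small $\theta>0$, a large $T\ge2$, and a large $M$. Set
\[
\delta=M^{-1/2},\qquad R=\log M.
\]
In Sections~\ref{sec:construction} and~\ref{sec:analysis}, positive constants $c,C$ depend only on the data, and subscripts indicate further dependence. The notation $o(1)$ refers to $M\to\infty$ with $T$ fixed, uniformly in everything other than the data and $T$.

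We first stiffen the guide in a thin layer at the boundary of the box. Fix a smooth $\Psi_0:\R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Define an even convex function $\psi_0$ by
\[
\psi_0(0)=\psi_0'(0)=0,\qquad\psi_0''(t)=R\,\Psi_0\bigl(R^2(1-t^2)\bigr).
\]
On $[-1,1]$ we have $0\le\psi_0\le2/R$, $|\psi_0'|\le2/R$ and $|\psi_0'''|\le CR^3$. Moreover,
\begin{equation}
\label{eq:layer}
\psi_0''(t)=0\ \text{ if }1-|t|\ge2R^{-2},\qquad
\psi_0''(t)=R\ \text{ if }1-|t|\le\tfrac12R^{-2}.
\end{equation}
Put
\[
V(x)=W(x)+\av{\psi_0(x)},\qquad G(x)=D(x)+\diag\psi_0''(x),\qquad s(x)=MV(x).
\]
Let $L_V$ be a bound for $\norm{\grad V}$ on $Q$ that is independent of $n$ and of large $M$.

Next fix a smooth function $\Psi$ that is positive on $(0,1)$ and zero elsewhere. Let $\mathcal J$ be the set of multiples of $T$ in $[0,Mr_1]$. Let $z_j$, $j\in\mathcal J$, be independent vectors with i.i.d.\ standard Gaussian coordinates. Define
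\begin{equation}
\label{eq:phi}
\phi(x)=\frac{e^{s(x)}}{M}\Bigl(1+\theta\sum_{j\in\mathcal J}\Psi\bigl(s(x)-j\bigr)\arctan\bigl(\sqrt M\ip{z_j}{x}\bigr)\Bigr).
\end{equation}
We work on the event that $\norm{z_j}\le2$ for all $j$, which has high probability. Algorithm~\ref{alg:dca} is the damped DCA of \cite{Niu2026} with the box constraint included. For $\eta=1$ it is exactly \eqref{eq:dca} for the decomposition \eqref{eq:decomposition}.

\begin{algorithm}[ht]
\caption{DCA and damped DCA with the decomposition \eqref{eq:decomposition}}
\label{alg:dca}
\begin{algorithmic}[1]
\Require The function $\phi$ in \eqref{eq:phi}, a point $x_0\in Q$, and $\eta\in(0,1]$
\For{$k=0,1,2,\dots$}
\State $x_{k+1}\gets\argmin_{x\in Q}\bigl\{\phi(x)-\ip{\grad\phi(x_k)+\eta\grad H(x_k)}{x}\bigr\}$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Metric bounds and the energy inequality}

Near any point, at most one term of the sum in \eqref{eq:phi} is nonzero. So locally
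\[
\phi(x)=M^{-1}\Gamma\bigl(s(x),\sqrt M\ip{z_j}{x}\bigr),\qquad
\Gamma(s,t)=e^s\bigl(1+\theta\Psi(s-j)\arctan t\bigr),
\]
and
\begin{equation}
\label{eq:gradphi}
\grad\phi=a\,\grad V+\delta\,\Gamma_t\,z_j,\qquad a:=\Gamma_s,\qquad
\Gamma_t=\frac{\theta e^s\Psi(s-j)}{1+M\ip{z_j}{x}^2}.
\end{equation}
Note that $a=e^s$ unless $s\in(j,j+1)$ for some $j\in\mathcal J$.

\begin{lemma}
\label{lem:metric}
There is $\theta>0$, depending only on the data, such that for large $M$ the following holds on $Q$. We have $|\log a-s|\le\eps$ and, for all $u\in\R^n$,
\begin{equation}
\label{eq:metric}
\tfrac12\norm{u}_{G}^2+(1-\eps)M\ip{\grad V}{u}^2\le e^{-s}\ip{\Hess\phi\,u}{u}\le CM\norm{u}^2.
\end{equation}
The same is true if some terms of the sum in \eqref{eq:phi} are omitted.
\end{lemma}

\begin{proof}
With $y=\sqrt M\ip{\grad V}{u}$, differentiation gives
\[
\ip{\Hess\phi\,u}{u}=\Gamma_s\ip{\Hess V\,u}{u}+\Gamma_{ss}y^2+2\Gamma_{st}\,y\ip{z_j}{u}+\Gamma_{tt}\ip{z_j}{u}^2.
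\]
The numbers $e^{-s}\Gamma_s-1$, $e^{-s}\Gamma_{ss}-1$, $e^{-s}\Gamma_{st}$ and $e^{-s}\Gamma_{tt}$ are bounded in absolute value by a fixed multiple of $\theta$. Since $\norm{\grad V-\grad W}\le2/R$, \eqref{eq:guide} gives, for large $M$,
\[
\ip{\Hess V\,u}{u}\ge\norm{u}_G^2-\frac{2\Lambda}{M}y^2-\frac{8\Lambda}{R^2}\norm{u}^2\ge\frac34\norm{u}_G^2-\frac{2\Lambda}{M}y^2.
\]
As $\norm{u}^2\le\norm{u}_G^2/c_0$, the lower bound follows for small $\theta$ and large $M$. The upper bound follows from $\norm{\Hess V}\le C+R$.
\end{proof}

We fix this $\theta$. Since $s\ge M$, both $\Hess\phi$ and $\Hess(\phi+H)$ are positive definite on $Q$ for large $M$. Hence $\phi+H$ agrees near $Q$ with a finite convex function on $\R^n$, and in this sense \eqref{eq:decomposition} is a DC decomposition.

Write $d_k=x_{k+1}-x_k$, $s_k=s(x_k)$ and $G_k=\int_0^1G(x_k+td_k)\dd t$. The optimality condition of the subproblem is
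\begin{equation}
\label{eq:optimality}
\grad\phi(x_{k+1})-\grad\phi(x_k)+\nu_k=\eta\grad H(x_k),
\end{equation}
where $\nu_k$ is normal to $Q$ at $x_{k+1}$. In particular, $\ip{\nu_k}{d_k}\ge0$, and $(\nu_k)_i=0$ whenever $|(x_{k+1})_i|<1$.

\begin{proposition}
\label{prop:energy}
For large $M$ and every $k$, we have $|s_{k+1}-s_k|=o(1)$ and
\begin{equation}
\label{eq:energy}
H(x_{k+1})-H(x_k)\ge\frac{e^{s_k}}{\eta}\Bigl(\frac14\norm{d_k}_{G_k}^2+(1-2\eps)\frac{(s_{k+1}-s_k)^2}{M}\Bigr).
\end{equation}
Moreover, there is $K$, depending only on the data and $M$, such that $s_k>Mr_1$ for some $k\le K/\eta$.
\end{proposition}

\begin{proof}
Pairing \eqref{eq:optimality} with $d_k$ gives
\[
\int_0^1\ip{\Hess\phi(x_k+td_k)\,d_k}{d_k}\dd t\le\eta\ip{\grad H(x_k)}{d_k}.
\]
By \eqref{eq:metric}, $\norm{d_k}\le Ce^{-M}$, so $s$ varies by at most $CMe^{-M}$ along the step. Insert \eqref{eq:metric} on the left and apply Jensen's inequality to its second term. On the right, use
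\[
\ip{\grad H(x_k)}{d_k}\le H(x_{k+1})-H(x_k)+\tfrac L2\norm{d_k}^2.
\]
The last term is absorbed because $e^{s_k}/\eta\ge e^M$. This proves \eqref{eq:energy}.

Suppose that $W(x_{k+1})\le r_1$. Pair \eqref{eq:optimality} with the restriction of $x_{k+1}$ to $I(x_{k+1})$, where $\nu_k$ vanishes. Then (A1), (A2) and \eqref{eq:metric} give $\eta\gamma\le C_M\norm{d_k}$. By \eqref{eq:energy}, this step increases $H$ by at least $c_M\eta$. There are at most $2L/(c_M\eta)$ such steps, and $s\ge MW$.
\end{proof}

Inequality \eqref{eq:energy} is a discrete form of the energy identity of \cite{Niu2026}. It says that DCA gains a lot whenever it crosses the level sets of $s$ quickly. We next bound the crossing time.

\section{Lyapunov Analysis and the Value Reached by DCA}
\label{sec:analysis}

\subsection{Stages and unstable test vectors}

A \emph{stage} is an index $j\in\mathcal J$ with $j\ge M(r_0+3/R)$ and $j+T\le Mr_1$. Let $k_j$ be the first $k$ such that $s_{k+1}>j$, and define $k_{j+T}$ likewise. Since $s_0<j$, Proposition~\ref{prop:energy} gives $k_j<k_{j+T}\le K/\eta$ and $s_{k_j}=j-o(1)$. For a given stage, write
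\[
\bar x=x_{k_j},\qquad z=z_j,\qquad A=\Hess H(\bar x),\qquad G=G(\bar x),\qquad \omega=e^{-\eps T}.
\]
Then $r_0\le W(\bar x)\le r_1$. Two sets of coordinates need separate treatment:
\[
\cB=\{i:|\bar x_i|>1-2\delta^{1/4}\},\qquad \cL=\{i:|\grad H(\bar x)_i|>\delta^{-1/16}\}.
\]

\begin{lemma}
\label{lem:test}
Fix $T$ and a large $M$. With high probability, uniformly in $H,x_0,\eta$, every stage satisfies $|\ip{z}{\bar x}|\le\delta$ and admits $\lambda\in[1,L/c_0]$ and $v\in\R^n$ with
\begin{gather}
\norm{v}\le2,\quad \norm{Gv}\le C,\quad \norm{Av-\lambda Gv}\le C\omega,\quad \norm{v}_4\le C_T,\quad \ip{v}{z}\ge c\sqrt\omega,\label{eq:test1}\\
|\ip{v}{y_{(\cB\cup\cL)^c}}|\le\delta^2\qquad\text{for }y\in\{\grad H(\bar x),\psi_0'(\bar x),\dots,\psi_m'(\bar x)\}.\label{eq:test2}
\end{gather}
\end{lemma}

\begin{proof}
Let $\tilde\phi$ be \eqref{eq:phi} without the terms of index at least $j$. The functions $\phi$ and $\tilde\phi$ are strongly convex on $Q$ and have the same gradient on $\{s\le j\}$. Suppose their iterations are at a common point of this set, and one of the two next iterates also lies in it. That iterate satisfies both optimality conditions, so the next iterates coincide. Hence $\bar x$ can be computed from $\tilde\phi$, which involves only the vectors $z_{j'}$ with $j'<j$. We condition on these vectors and take $\bar x$ to be so computed. Then $z$ is still standard Gaussian.

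By \eqref{eq:layer}, $G$ and $D(\bar x)$ agree on $I(\bar x)$ for large $M$. By (A3), $A-G$ therefore has at least $\kappa n$ positive eigenvalues. The operator $G^{-1}A$ is self-adjoint for $\norm{\cdot}_G$ and has at least $\kappa n$ eigenvalues in $(1,L/c_0]$. Cover this interval by consecutive intervals of length $\omega$. One of them, say $[\lambda,\lambda+\omega]$, has a spectral subspace $E$ of dimension $\varpi^2n$ with $\varpi\ge c\sqrt\omega$.

For $v\in E$, let $\hat v\in E$ solve $A\hat v=Gv$. Then
\[
\norm{v}_G^2\le\ip{Av}{v}\le L\norm{v}^2,\qquad \norm{\hat v}_G\le\norm{v}_G,\qquad\norm{v-\lambda\hat v}_G\le\omega\norm{v}_G.
\]
Since $Av-\lambda Gv=A(v-\lambda\hat v)$, it follows that $\norm{Gv}\le C\norm{v}$ and $\norm{Av-\lambda Gv}\le C\omega\norm{v}$.

Take $v=\varpi^{-1}\Pi_Ez$, where $\Pi_E$ is the orthogonal projection for $\ip{\cdot}{\cdot}$. We have $\norm{\Pi_Ez}/\varpi\to1$ in probability, which gives the bounds on $\norm{v}$ and $\ip{v}{z}$. The function $z\mapsto\norm{\Pi_Ez}_4$ has mean at most $3^{1/4}$ and is $n^{-1/4}$-Lipschitz for the unnormalized Euclidean norm. By Gaussian concentration it is at most $2$ with high probability. Finally, $\ip{z}{\bar x}$ and the inner products in \eqref{eq:test2} are centered Gaussian variables with variance at most $C_T/n$. The number of stages is independent of $n$, so a union bound finishes the proof.
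\end{proof}

\subsection{The gain in one stage}

\begin{proposition}
\label{prop:stage}
Let $T$ be sufficiently large, and then $M$ sufficiently large. On the event of Lemma~\ref{lem:test}, every stage satisfies
\[
H(x_{k_{j+T}})-H(x_{k_j})\ge(1-5\eps)\,T/M.
\]
\end{proposition}

\begin{proof}
Renumber the iterates so that the stage runs from $k=0$ to $k=N$. Then $s_0=j-o(1)$, $s_N=j+T-o(1)$, and $s_k\le j+T$ throughout. We may assume that the gain $H(x_N)-H(\bar x)$ is at most $T/M$. Set
\[
\xi_k=x_k-\bar x,\qquad a_k=a(x_k),\qquad \Delta t=\eta e^{-j},\qquad t_k=k\Delta t,\qquad \tau_k=\sum_{l<k}\eta e^{-s_l}.
\]
By \eqref{eq:energy} and the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:gain-time}
H(x_N)-H(\bar x)\ge(1-2\eps)\frac{(s_N-s_0)^2}{M\tau_N}.
\end{equation}
It remains to show that $\tau_N$ is not much larger than $T$.

\medskip\noindent\emph{Step 1: localization.}
Let $\mu_0=\gamma/(2L_V)$. Let $N'$ be the first $k$ such that $k=N$ or $\tau_k\ge2T/\mu_0$. Then $cT\le\tau_{N'}\le CT$, where the lower bound follows from \eqref{eq:gain-time} if $N'=N$. Using \eqref{eq:energy} and Cauchy--Schwarz again,
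\begin{equation}
\label{eq:length}
\sum_{k<N'}\norm{d_k}_{G_k}\le CT\delta,\qquad\sum_{k<N'}|s_{k+1}-s_k|\le CT.
\end{equation}
Hence $\norm{\xi_k}\le CT\delta$ and $|s_k-j|\le CT$ for $k\le N'$, and so $c_T\le t_{N'}\le C_T$. Let
\[
\cS=\{i:|(\xi_k)_i|>\delta^{1/4}\text{ for some }k\le N'\}.
\]
Chebyshev's inequality, applied to the vector $\sum_{k<N'}|d_k|$, gives
\begin{equation}
\label{eq:S}
|\cS|\le CT^2\delta^{3/2}.
\end{equation}

\medskip\noindent\emph{Step 2: the multiplier.}
Let $w=\bar x_{I(\bar x)\setminus\cS}$. The coordinates in its support stay strictly inside the box, so $\ip{w}{\nu_k}=0$ for $k<N'$. Pair \eqref{eq:optimality} with $w$, sum over the steps, and divide by $e^j$. By \eqref{eq:gradphi} and Step~1,
\[
e^{-j}(a_k-a_0)\ip{w}{\grad V(\bar x)}=t_k\ip{w}{\grad H(\bar x)}+o(1),\qquad k\le N'.
\]
By (A2) and \eqref{eq:S}, $\ip{w}{\grad H(\bar x)}\ge\gamma/2$. Since the $\psi_l$ are even and convex and the $F_l$ are positive, $0\le\ip{w}{\grad V(\bar x)}\le L_V$. Taking $k=N'$ shows that this last inner product is at least $c_T$. Dividing by it and using $a_0=e^{s_0}$, we obtain a number $\mu\in[\mu_0,C_T]$ such that
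\begin{equation}
\label{eq:linear-a}
e^{-j}a_k=1+\mu t_k+o(1),\qquad k\le N'.
\end{equation}
We have $a_k\le e^{j+T}$, because $a_k=e^{s_k}$ if $s_k\ge j+1$ and $a_k\le e^{j+1+\eps}$ otherwise. We also have $e^{-s_k}\le e^{\eps}/a_k$. Therefore
\begin{equation}
\label{eq:time}
\tau_{N'}\le e^{\eps}\int_0^{t_{N'}}\frac{\mathrm{d}t}{1+\mu t}+o(1)\le\frac{e^\eps T}{\mu}+o(1)<\frac{2T}{\mu_0}.
\end{equation}
It follows that $N'=N$ and $1+\mu t_N=e^T+o(1)$. By \eqref{eq:linear-a}, $s_k>j-1$ throughout the stage, so $z=z_j$ is the only perturbation that enters \eqref{eq:gradphi}.

If $\mu\ge1-\eps$, then \eqref{eq:gain-time} and \eqref{eq:time} prove the proposition. We assume $\mu<1-\eps$ and derive a contradiction.

\medskip\noindent\emph{Step 3: linearization against the test vector.}
Let $v,\lambda$ be given by Lemma~\ref{lem:test}, and put
\[
v'=v_{(\cB\cup\cL\cup\cS)^c},\qquad u_k=\delta^{-1}\ip{Gv}{\xi_k}.
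\]
Then $\ip{v'}{\nu_k}=0$ for $k<N$, and $|u_k|\le CT$. We first check that the truncation is harmless.

By (A1), $|\cL|\le L^2\delta^{1/8}$. H\"older's inequality and \eqref{eq:S} then give $\norm{v_{\cL\cup\cS}}\le C_T\delta^{1/32}$. Since $G$ is diagonal with entries at most $C+R$, also $\norm{(Gv)_{\cL\cup\cS}}=o(1)$. By \eqref{eq:layer}, the entries of $G$ on $\cB$ and the entries of every $G_k$ on $\cB\setminus\cS$ are at least $R$. Hence $\norm{v_\cB}\le C/R$ and, by \eqref{eq:length}, $\norm{(\xi_k)_{\cB\setminus\cS}}\le CT\delta/\sqrt R$. Together these bounds give
\begin{equation}
\label{eq:truncation}
\norm{v-v'}=o(1),\qquad \ip{Gv'}{\xi_k}=\delta u_k+o(\delta).
\end{equation}
Each vector $y$ in \eqref{eq:test2} has entries bounded by $\delta^{-1/16}$ outside $\cL$. Therefore
\begin{equation}
\label{eq:orthogonal}
|\ip{v'}{y}|\le\delta^2+\delta^{-1/16}\norm{v}_4\,|\cS|^{3/4}\le C_T\delta^{17/16}=o(\delta).
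\end{equation}

By (A1), $\norm{\grad H(x_k)-\grad H(\bar x)-A\xi_k}\le C_T\delta^2$. Combining this with \eqref{eq:test1}, \eqref{eq:truncation} and \eqref{eq:orthogonal}, we get
\begin{equation}
\label{eq:linH}
\ip{v'}{\grad H(x_k)}=\ip{Av}{\xi_k}+o(\delta)=\delta(\lambda u_k+e_k),\qquad|e_k|\le CT\omega+o(1).
\end{equation}
Next, $\grad V=\sum_{l=0}^mF_l\psi_l'$ with $F_0=1$. Outside $\cS$ we have, coordinatewise,
\[
|\psi_l'(x_k)-\psi_l'(\bar x)-\psi_l''(\bar x)\xi_k|\le CR^3\delta^{1/4}|\xi_k|.
\]
Also $|F_l(x_k)-F_l(\bar x)|\le CT\delta$. So \eqref{eq:truncation} and \eqref{eq:orthogonal} give
\begin{equation}
\label{eq:linV}
\ip{v'}{\grad V(x_k)}=\ip{Gv'}{\xi_k}+o(\delta)=\delta u_k+o(\delta).
\end{equation}

\medskip\noindent\emph{Step 4: instability.}
Define
\[
Y_k=\delta^{-1}e^{-j}\ip{v'}{\grad\phi(x_k)},\qquad
b_k=\frac{\theta e^{s_k-j}\Psi(s_k-j)}{1+M\ip{z}{x_k}^2}\,\ip{v'}{z}.
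\]
By \eqref{eq:test1} and \eqref{eq:truncation}, $\ip{v'}{z}\ge c\sqrt\omega$, so $b_k\ge0$. Also $b_0=b_N=0$. Equations \eqref{eq:gradphi}, \eqref{eq:optimality}, \eqref{eq:linear-a}, \eqref{eq:linH} and \eqref{eq:linV} yield the scalar system
\begin{equation}
\label{eq:scalar}
Y_k=(1+\mu t_k)u_k+b_k+o(1),\qquad Y_{k+1}-Y_k=\Delta t\,(\lambda u_k+e_k).
\end{equation}
We use the integrating factor $P_k=(1+\mu t_k)^{-\lambda/\mu}$, which satisfies
\[
P_{k+1}=P_k\Bigl(1-\frac{\lambda\,\Delta t}{1+\mu t_k}+O(\Delta t^2)\Bigr).
\]
All terms of \eqref{eq:scalar} are bounded by $C_T$, while $t_N\le C_T$ and $\Delta t=o(1)$. Eliminating $u_k$ and summing gives
\[
\sum_{k<N}\Delta t\,\frac{\lambda P_kb_k}{1+\mu t_k}=Y_0-P_NY_N+\sum_{k<N}\Delta t\,P_ke_k+o(1).
\]
Here $Y_0=o(1)$. Since $\lambda/\mu-1\ge\eps$ and $1+\mu t_N=e^T+o(1)$, we have $|P_NY_N|\le CT\omega+o(1)$. Moreover $\sum_k\Delta t\,P_k\le(\lambda-\mu)^{-1}+o(1)\le C$. So the right side is at most $CT\omega+o(1)$.

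On the left, keep only the indices with $0.4\le\log(1+\mu t_k)\le0.6$. They correspond to a $t$-interval of length at least $0.3$. For these indices, \eqref{eq:linear-a} and Lemma~\ref{lem:metric} give $s_k-j\in[1/4,3/4]$. We also have $P_k\ge e^{-\lambda/\mu_0}\ge c$ and $\sqrt M|\ip{z}{x_k}|\le1+CT$. So the left side is at least $c\sqrt\omega/T^2$. We conclude that
\[
c\le CT^3e^{-\eps T/2}+o(1),
\]
with $c,C$ independent of $T$. This is false when $T$ is large and $M$ is then large.
\end{proof}

\subsection{A global criterion for decomposition quality}

\begin{theorem}
\label{thm:criterion}
There are $\theta,T,M,K$, depending only on the data, with the following property. Let $H$ and $x_0\in Q$ satisfy $W(x_0)\le r_0$ and \textup{(A1)--(A3)}, and let $\eta\in(0,1]$. With high probability over the vectors $z_j$, uniformly in $H,x_0,\eta$, the iterates of Algorithm~\ref{alg:dca} satisfy
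\[
H(x_k)\ge H(x_0)+(1-6\eps)(r_1-r_0)\qquad\text{for all }k\ge K/\eta.
\]
\end{theorem}

\begin{proof}
There are at least $(r_1-r_0-o(1))M/T$ stages, and all of them end by step $K/\eta$. Sum the gains from Proposition~\ref{prop:stage}, and recall that $H(x_k)$ is nondecreasing by \eqref{eq:energy}.
\end{proof}

\paragraph{Design principle.}
The local analysis in \cite{Niu2026} suggests matching the metric to the positive curvature of $f$ at a minimizer. Theorem~\ref{thm:criterion} is a global counterpart that concerns negative curvature. One should look for a guide with the largest possible increment whose curvature is exceeded by that of $-f$ in a positive fraction of directions at every point. DCA then converts this increment into descent.

\section{Guides from Bounded Martingales}
\label{sec:guides}

\subsection{The control problem}

Fix $p\ge2$ and put $\ell(q)=\sqrt{p(p-1)q^{p-2}}$. Let $B$ be a standard Brownian motion. A progressively measurable process $(u_t)_{0\le t\le q}$, with $0<q\le1$, is \emph{admissible} if $\E u_t^2=1$ for almost every $t$ and the martingale $X_t=\int_0^tu\dd B$ stays in $[-1,1]$. Define
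\begin{equation}
\label{eq:control}
\Val_p=\sup_{q,\,u\text{ admissible}}\int_0^q\ell(t)\,\E u_t\dd t.
\end{equation}
This is the control problem of \cite[Sections 2 and 4]{AMS2021}, with a free terminal time and a rescaled control. It does not involve $n$ or $J$.

\begin{example}
\label{ex:sign}
Let $X_t$ be the conditional expectation of $\operatorname{sign}B_1$ given the path up to time $t$. Its integrand has mean $\sqrt{2/\pi}$, and $q(t):=\E X_t^2=\frac2\pi\arcsin t$. Using $q$ as the time variable makes it admissible. Hence
\[
\Val_p\ge\sqrt{2/\pi}\int_0^1\ell(q(t))\sqrt{q'(t)}\dd t>0.
\]
For $p=2$ this gives
\[
\Val_2/\sqrt2\ge\frac2\pi\int_0^1(1-t^2)^{-1/4}\dd t=0.7627\ldots
\]
In the same units, the limiting global maximum is numerically $0.7632$, and rounding the top eigenvector gives $2/\pi\approx0.6366$; see \cite{Montanari2019}.
\end{example}

We need only the marginal laws of a nearly optimal martingale. The next lemma smooths them. Its choice of $\sigma$ is a regularized form of Dupire's local volatility formula \cite{Dupire1994}.

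\begin{lemma}
\label{lem:smooth}
For every $\eps>0$ there are $\rho\in(0,1/4)$, a positive $r_*\ge\Val_p-\eps$, and smooth nonnegative functions $\pi_r(a),\sigma_r(a)$ on $[0,r_*]\times\R$ with the following properties. Both are even in $a$ and vanish for $|a|\ge1-2\rho$. Each $\pi_r$ is a probability density, and with $U_r(a)=\int|y-a|\pi_r(y)\dd y$ we have
\begin{gather}
U_0(a)\ge\max\{|a|,\rho\},\qquad\sigma_r^2\pi_r\le\partial_rU_r,\label{eq:dupire}\\
\ell\Bigl(\int a^2\pi_r\Bigr)\Bigl(\int\sigma_r\pi_r\Bigr)\Bigl(\int\sigma_r^2\pi_r\Bigr)^{1/2}=1.\label{eq:rate}
\end{gather}
\end{lemma}

\begin{proof}
Take an admissible $u$ on $[0,q]$ with value greater than $\Val_p-\eps$. Let $\rho<\min\{q,1/4\}$ and $\vartheta=1-4\rho$. Let $S$ have a smooth density supported in $[0,\rho]$, and let $\varsigma,\varsigma'$ be uniform signs. Take these three variables and $B$ independent. Let $k$ be a smooth even density supported in $[-\rho,\rho]$. For $0\le t\le q-\rho$, set
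\[
Y_t=\vartheta\varsigma X_{t+S}+\rho\varsigma',\qquad\pi_t(a)=\E\,k(a-Y_t).
\]
This density is even and has the required support. It and its potential $U_t$ are smooth in $(t,a)$, by convolution in each variable. Jensen's inequality gives $U_0(a)\ge\E|\rho\varsigma'-a|=\max\{|a|,\rho\}$. By It\^o's formula,
\[
w_t(a):=\partial_tU_t(a)=\vartheta^2\,\E\bigl[u_{t+S}^2\,k(a-Y_t)\bigr].
\]
Thus $w_t$ vanishes wherever $\pi_t$ does. Using Cauchy--Schwarz for the middle inequality, we have
\[
\int w_t=\vartheta^2,\qquad\int\sqrt{w_t\pi_t}\ge\vartheta\,\E|u_{t+S}|,\qquad\int a^2\pi_t\ge\vartheta^2t+\rho^2.
\]

For $\alpha>0$ put $\tilde\sigma_t=w_t/\sqrt{(w_t+\alpha)(\pi_t+\alpha)}$. This function is smooth and satisfies $\tilde\sigma_t^2\pi_t\le w_t$. Let $e(t)$ be the left side of \eqref{eq:rate} for $\pi_t$ and $\tilde\sigma_t$. It is smooth and positive. As $\alpha\downarrow0$, it increases to a limit that is at least $\vartheta^p\ell(t)\E|u_{t+S}|$. As $\rho\downarrow0$, the integral of this lower bound over $[0,q-\rho]$ tends to $\int_0^q\ell(t)\E|u_t|\dd t$. We can therefore choose $\rho$ and then $\alpha$ so that $r_*:=\int_0^{q-\rho}e\ge\Val_p-\eps$. Finally, use $r=\int_0^te$ as the time variable and set $\sigma_r=\tilde\sigma_t/\sqrt{e(t)}$.
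\end{proof}

\subsection{A guide with the full increment}

We let $W(x)$ approximate the first time $r$ at which $\pi_r$ dominates, in convex order, the symmetrized empirical law of the coordinates of $x$.

\begin{proposition}
\label{prop:guide}
Let $\eps\in(0,1/10]$, and take $\rho,r_*$ from Lemma~\ref{lem:smooth}. For every $\iota>0$ there are a guide $W$ and constants $c_1,C_1>0$ such that, for all $n$ and $x\in Q$:
\begin{enumerate}
\item[\textup{(a)}] if $x\in\rho Q$, then $W(x)\le\eps$;
\item[\textup{(b)}] if $W(x)\le r_*$, then $|I(x)^c|\le\iota$;
\item[\textup{(c)}] if $2\eps\le W(x)\le r_*$, then some $\sigma\in[0,C_1]^n$ supported in $I(x)$ satisfies
\[
(1-\eps)\ip{D(x)\sigma}{\sigma}\le2\,\ell(\norm{x}^2)\av{\sigma}\norm{\sigma}-c_1.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
We choose a small $\alpha\le\eps$, then a small $\zeta\le\alpha$, and then a large $\Lambda$. In this proof $C$ depends only on the objects in Lemma~\ref{lem:smooth}.

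\medskip\noindent\emph{Step 1: definition.}
Let $k_\alpha$ be a smooth even density that is positive exactly on $(-\alpha,\alpha)$. Let $\mathcal N$ be a finite grid of $[-2,2]$ that contains the endpoints and has mesh at most $\zeta$. For $a\in\mathcal N$ define
\[
\psi^a(t)=\int\max\{|t|,|a+y|\}\,k_\alpha(y)\dd y,\qquad c_a(r)=(U_r*k_\alpha)(a)+\sqrt\alpha\,r.
\]
The function $\psi^a$ is even, and $(\psi^a)''(t)=k_\alpha(t-a)+k_\alpha(t+a)$. Since $c_a'\ge\sqrt\alpha$ on $[0,r_*]$, we may extend $c_a$ to an increasing smooth diffeomorphism of $\R$. Let $\Theta_a$ be its inverse, and put
\[
r_a(x)=\Theta_a\bigl(\av{\psi^a(x)}\bigr),\qquad r(x)=\max_{a\in\mathcal N}r_a(x),\qquad W(x)=\frac1\Lambda\log\sum_{a\in\mathcal N}e^{\Lambda r_a(x)}.
\]
For large $\Lambda$ we have $r(x)\le W(x)\le r(x)+\eps$. The weights $w_a=e^{\Lambda(r_a-W)}$ sum to one, and
\begin{gather}
D(x)=\sum_a\frac{w_a}{c_a'(r_a)}\diag(\psi^a)''(x),\label{eq:D}\\
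\Hess W+\Lambda\,\grad W\otimes\grad W=D+\sum_aw_a\bigl(\Theta_a''+\Lambda(\Theta_a')^2\bigr)(\psi^a)'(x)\otimes(\psi^a)'(x).\notag
\end{gather}
The arguments of the $\Theta_a$ lie in a compact set, so the last sum is positive semidefinite for large $\Lambda$. For fixed $\Lambda$ the weights are bounded below, and $\sum_a(\psi^a)''>0$ on $[-1,1]$. Hence $W$ is a guide.

\medskip\noindent\emph{Step 2: proofs of \textup{(a)} and \textup{(b)}.}
Let $\mathsf m_x$ be the empirical law of the $2n$ numbers $\pm x_i$. Its potential is
\[
U^x(a)=\int|y-a|\,\mathsf m_x(\mathrm{d}y)=\av{\max\{|x|,|a|\}},
\]
and $\av{\psi^a(x)}=(U^x*k_\alpha)(a)$. If $x\in\rho Q$, then $U^x\le U_0$ by \eqref{eq:dupire}. So $r(x)\le0$, which proves (a).

Now let $r\in[0,r_*]$ satisfy $r\ge r(x)$, and set
\[
\Upsilon=U_r-U^x,\qquad\Delta=\Upsilon*k_\alpha+\sqrt\alpha\,r.
\]
The function $\Upsilon$ is even and $2$-Lipschitz, vanishes outside $[-1,1]$, and satisfies $\Upsilon''=2(\pi_r-\mathsf m_x)$ as a distribution. On the grid, $\Delta(a)=c_a(r)-c_a(r_a)\ge0$. For $|a|\ge2$, $\Delta(a)=\sqrt\alpha\,r\ge0$. Therefore, on all of $\R$,
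\begin{equation}
\label{eq:gap}
\Delta\ge-2\zeta,\qquad|\Upsilon-\Delta|\le C\sqrt\alpha,\qquad\Upsilon\ge-C\sqrt\alpha.
\end{equation}
We have $U_r(1-2\rho)=1-2\rho$ and $U^x(1-2\rho)\ge1-2\rho+\rho|I(x)^c|$. It follows that
\begin{equation}
\label{eq:boundary}
|I(x)^c|\le C\sqrt\alpha.
\end{equation}
Taking $r=r_*$ and $\alpha$ small proves (b).

\medskip\noindent\emph{Step 3: a maximum principle.}
Assume $2\eps\le W(x)\le r_*$, and take $r=r(x)\in[\eps,r_*]$. Call $a\in\mathcal N$ \emph{active} if $r_a\ge r-\zeta$. The inactive terms contribute at most $C_{\alpha,\zeta}e^{-\Lambda\zeta}$ to each entry of \eqref{eq:D}. This tends to zero as $\Lambda\to\infty$.

At an active point, $\Delta(a)\le C\zeta$. By \eqref{eq:gap}, the second difference of $\Delta$ at $a$ with step $\zeta^{1/3}$ is at least $-C\zeta$. Since $|\Delta'''|\le C_\alpha$, we get $\Delta''(a)\ge-C_\alpha\zeta^{1/3}\ge-\alpha$ for small $\zeta$. Hence
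\[
(\mathsf m_x*k_\alpha)(a)\le\pi_r(a)+C\alpha.
\]
Using \eqref{eq:dupire}, we obtain for every active $a$
\begin{equation}
\label{eq:active}
\av{(\psi^a)''(x)\,\sigma_r(x)^2}\le2\bigl(\sigma_r(a)^2+C\alpha\bigr)\bigl(\pi_r(a)+C\alpha\bigr)\le2\,\partial_rU_r(a)+C\alpha\le2c_a'(r_a).
\end{equation}
The last inequality holds for small $\alpha$ because $c_a'(r_a)\ge\partial_rU_r(a)-C\alpha+\sqrt\alpha$.

\medskip\noindent\emph{Step 4: proof of \textup{(c)}.}
Let $\mathcal E$ be the set of $i\in I(x)$ such that $(\psi^a)''(x_i)=0$ for all active $a$.

Suppose first that $|\mathcal E|\ge\alpha$, and let $\sigma$ be the indicator vector of $\mathcal E$. Only inactive terms contribute to $\ip{D\sigma}{\sigma}$. At a grid point with $r_a=r$ we have $\Delta(a)=0$. Since $U^x(y)\le|y|+\norm{x}$ and $U_r(y)\ge|y|$, this forces $\norm{x}\ge\eps\sqrt\alpha$. Therefore
\[
\ell(\norm{x}^2)\av{\sigma}\norm{\sigma}\ge\ell(\eps^2\alpha)\,\alpha^{3/2},
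\]
and (c) holds for large $\Lambda$.

Suppose now that $|\mathcal E|<\alpha$, and let $\sigma=\sigma_r(x)$, which is supported in $I(x)$. For $i\in I(x)\setminus\mathcal E$, one of $\pm x_i$ lies within $\alpha$ of an active point, so $\Upsilon(x_i)\le C\sqrt\alpha$. Since $|\Upsilon|\le1$, \eqref{eq:boundary} gives $\int\Upsilon\dd\mathsf m_x\le C\sqrt\alpha$. Integration by parts and \eqref{eq:gap} yield
\[
\frac12\int(\Upsilon')^2=\int\Upsilon\dd\mathsf m_x-\int\Upsilon\,\pi_r\le C\sqrt\alpha.
\]
For smooth $\mathsf f$ we have $\int\mathsf f\dd\mathsf m_x-\int\mathsf f\,\pi_r=\frac12\int\mathsf f'\,\Upsilon'$. Apply this to the even functions $a^2$, $\sigma_r$ and $\sigma_r^2$. It shows that $\norm{x}^2$, $\av{\sigma}$ and $\norm{\sigma}^2$ differ from the three integrals in \eqref{eq:rate} by at most $C\alpha^{1/4}$. So for small $\alpha$,
\[
2\,\ell(\norm{x}^2)\av{\sigma}\norm{\sigma}\ge2-\eps/2.
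\]
On the other hand, \eqref{eq:D} and \eqref{eq:active} give $\ip{D\sigma}{\sigma}\le2+\eps/2$ for large $\Lambda$. This proves (c).
\end{proof}

\section{Random Objectives and Optimal Decompositions}
\label{sec:random}

From now on $H$ follows model (G) or (B), and $|J|$ is the unnormalized Euclidean norm of its coefficient array. We use the following standard concentration bound \cite{Ledoux2001}. In both models, a convex function of $J$ that is $1$-Lipschitz for $|\cdot|$ differs from its mean by more than $t$ with probability at most $Ce^{-ct^2}$.

\subsection{Derivative bounds and initialization}

\begin{lemma}
\label{lem:start}
There are constants $L,c>0$ and $t\in(0,1)$ such that, with high probability, \textup{(A1)} holds and, for every $\rho\in(0,1)$, the point
\begin{equation}
\label{eq:start}
x_0=\frac\rho2\bigl(\mathbf 1+t\,\Pi_Q\grad H(\mathbf 1)\bigr)\in\rho Q
\end{equation}
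satisfies $H(x_0)\ge c\rho^p$. Here $\mathbf 1=(1,\dots,1)$ and $\Pi_Q$ is the projection onto $Q$.
\end{lemma}

\begin{proof}
The contraction of $J$ with $p$ fixed vectors of unnormalized length one is uniformly sub-Gaussian. A union bound over $1/(2p)$-nets of the sphere shows that, with high probability, all such contractions are at most $C\sqrt n$. This gives (A1).

Let $y=\grad H(\mathbf 1)$. We have $\ip{y}{\Pi_Qy}\ge\av{(|y|-1)_+}$. The right side is a convex, $Cn^{-1/2}$-Lipschitz function of $J$. Its mean is bounded away from zero for large $n$, because the coordinates of $y$ are asymptotically normal with variance $p$. So $\ip{y}{\Pi_Qy}\ge c$ with high probability. By Taylor's theorem at $\frac12\mathbf 1$ and homogeneity,
\[
\rho^{-p}H(x_0)\ge2^{-p}\bigl(H(\mathbf 1)+ct\bigr)-Lt^2/8.
\]
Since $H(\mathbf 1)\to0$ in probability, it remains to take $t$ small.
\end{proof}

\subsection{Uniform abundance of unstable directions}

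The next lemma turns Proposition~\ref{prop:guide}(c) into (A3). Its uniformity in $x$ is obtained as in Subag \cite{Subag2021}, from spectral concentration at speed $n^2$ \cite{GuionnetZeitouni2000}. Diagonal deformations of the SK Hessian are also central to \cite{JSS2025}.

\begin{lemma}
\label{lem:spectrum}
Given $c_1,C_1>0$, call a triple $(x,D,I)$ \emph{good} if $x\in Q$, the matrix $D$ is diagonal with entries in $[0,C_1]$, and some $\sigma\in[0,C_1]^n$ supported in the index set $I$ satisfies
\begin{equation}
\label{eq:good}
\ip{D\sigma}{\sigma}\le2\,\ell(\norm{x}^2)\av{\sigma}\norm{\sigma}-c_1.
\end{equation}
There is $\kappa>0$ such that, with high probability, for every good triple the principal submatrix of $\Hess H(x)-D$ on $I$ has at least $\kappa n$ positive eigenvalues.
\end{lemma}

\begin{proof}
Let $\Xi(x,D,I)$ be the sum of the positive eigenvalues of this submatrix, divided by $n$. We first show that there is $c_2>0$ with $\E\Xi\ge3c_2$ for all large $n$ and all good triples.

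If not, $\E\Xi\to0$ along a sequence of good triples with $n\to\infty$. Pass to a subsequence along which $\ell(\norm{x}^2)\to\ell_*$ and $n^{-1}\sum_{i\in I}\delta_{(D_{ii},\sigma_i)}$ converges weakly to a measure $\nu$ in the variables $(d,\sigma)$. By \eqref{eq:good}, $\ell_*>0$ and $\nu\ne0$.

In model (B), $\Hess H$ is a Wigner matrix with off-diagonal variance $2/n$. In model (G), the compression of $\Hess H(x)$ to $x^\perp$ is a Gaussian orthogonal ensemble matrix with off-diagonal variance $\ell(\norm{x}^2)^2/n$. So $\Hess H(x)$ can be coupled with an $n\times n$ matrix of that ensemble so that the difference has rank at most two, which does not affect limiting spectra.

We now apply Pastur's theorem on a Wigner matrix plus a deterministic diagonal matrix \cite{Pastur1972}. It states that the eigenvalue counting measure of our submatrix, divided by $n$, converges weakly in probability to a measure $\varrho$ whose Stieltjes transform $\mathsf g(z)=\int(z-t)^{-1}\varrho(\mathrm{d}t)$ satisfies
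\[
\mathsf g(z)=\int\mathsf g_d(z)\dd\nu,\qquad\mathsf g_d(z)=\frac1{z+d-\ell_*^2\,\mathsf g(z)},\qquad\operatorname{Im}z>0.
\]
Each $\mathsf g_d$ is analytic, maps the upper half-plane into the lower one, and satisfies $iy\,\mathsf g_d(iy)\to1$ as $y\to\infty$. It is therefore the Stieltjes transform of a probability measure $\varrho_d$, and $\varrho=\int\varrho_d\dd\nu$.

Since $\E\Xi\to0$, the measure $\varrho$ is carried by $(-\infty,0]$, and so is $\nu$-almost every $\varrho_d$. The displayed identities thus extend to real $z>0$, where $\mathsf g$ and $\mathsf g_d$ are positive. For such $z$ we have $z+d=1/\mathsf g_d+\ell_*^2\mathsf g$. By Cauchy--Schwarz,
\[
\int(z+d)\sigma^2\dd\nu\ge\frac{(\int\sigma\dd\nu)^2}{\mathsf g}+\ell_*^2\,\mathsf g\int\sigma^2\dd\nu\ge2\ell_*\Bigl(\int\sigma\dd\nu\Bigr)\Bigl(\int\sigma^2\dd\nu\Bigr)^{1/2}.
\]
Letting $z\downarrow0$ contradicts the limit of \eqref{eq:good}.

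It remains to make the bound uniform. The sum of the positive eigenvalues of a symmetric matrix $X$ is $\max\{\tr PX:0\preceq P\preceq\mathrm{Id}\}$. This is convex in $X$ and $\sqrt n$-Lipschitz for the Frobenius norm. The matrix $\Hess H(x)$ is linear in $J$, with Frobenius norm at most $Cn^{-1/2}|J|$. So $\Xi$ is convex and $C/n$-Lipschitz in $J$, and each good triple has $\Xi\ge2c_2$ with probability at least $1-Ce^{-cn^2}$.

For each $I$, choose a net of the good triples with that index set, of radius $c_2$ in the distance $L\norm{x-x'}+\max_i|D_{ii}-D'_{ii}|$. The nets can be chosen with at most $e^{Cn}$ elements in total. With high probability, $\Xi\ge2c_2$ on all of them and (A1) holds. Under (A1), $\Xi$ is $1$-Lipschitz in this distance, so $\Xi\ge c_2$ for every good triple. All eigenvalues are at most $L$, so we may take $\kappa=c_2/L$.
\end{proof}

\subsection{The value reached by DCA}

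\begin{theorem}
\label{thm:main}
Let $H$ follow model \textup{(G)} or \textup{(B)}, and let $\eps>0$. There is $\rho\in(0,1)$ such that, for every $\gamma>0$, there are a function $\phi$ of the form \eqref{eq:phi} and a number $K$ with the following properties. The guide, the parameters of $\phi$, and $K$ do not depend on $n$ or $J$, and the vectors $z_j$ are independent of $J$.

Let $\eta\in(0,1]$. Let $x_0=x_0(J)$ satisfy $x_0\in\rho Q$ and $H(x_0)\ge\gamma$ with high probability; the point \eqref{eq:start} does so for $\gamma=c\rho^p$. Then, with high probability, \eqref{eq:decomposition} is a DC decomposition and the iterates of Algorithm~\ref{alg:dca} satisfy
\[
H(x_k)\ge\Val_p-\eps\qquad\text{for all }k\ge K/\eta.
\]
\end{theorem}

\begin{proof}
Choose $\eps'\in(0,1/10]$ with $3\eps'<\Val_p$ and
\[
(1-6\eps')(1-\eps')(\Val_p-3\eps')\ge\Val_p-\eps.
\]
Take $\rho,r_*$ from Lemma~\ref{lem:smooth} for $\eps'$, and $L$ from Lemma~\ref{lem:start}. Take $W$ from Proposition~\ref{prop:guide} with $\iota=(\gamma/L)^2$. We check the hypotheses of Theorem~\ref{thm:criterion} for the guide $(1-\eps')W$, with
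\[
r_0=2\eps'(1-\eps'),\qquad r_1=(1-\eps')r_*.
\]
All of them hold with high probability. The condition on $x_0$ follows from Proposition~\ref{prop:guide}(a), and (A1) from Lemma~\ref{lem:start}. For (A2), Euler's identity and Proposition~\ref{prop:guide}(b) give
\[
\ip{\grad H(x)}{x_{I(x)}}\ge pH(x)-L\,|I(x)^c|^{1/2}\ge2\gamma-\gamma.
\]
Condition (A3) follows from Proposition~\ref{prop:guide}(c) and Lemma~\ref{lem:spectrum}, after enlarging $C_1$ so that it bounds the entries of $D(x)$. Now condition on $J$ and apply Theorem~\ref{thm:criterion} with $\eps'$.
\end{proof}

The subproblems hide no hard computation. By Lemma~\ref{lem:metric}, they are strongly convex with a condition number independent of $n$, and evaluating $\grad\phi$ takes $O(n)$ arithmetic operations and evaluations of fixed scalar functions. The instance enters only through one gradient of $H$ per iteration. For a given $\eta$ and starting rule, Fubini's theorem also allows the vectors $z_j$ to be fixed deterministically for each $n$.

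\subsection{Global optimality in the quadratic case}

\begin{theorem}
\label{thm:global}
Let $p=2$ in model \textup{(G)} or \textup{(B)}, and let $\eps>0$. There are a function $\phi$ of the form \eqref{eq:phi}, independent of $J$, and constants $\rho,K$, independent of $n$, such that for each $\eta\in(0,1]$, Algorithm~\ref{alg:dca} started at \eqref{eq:start} satisfies, with high probability,
\[
H(x_k)\ge(1-\eps)\max_QH\qquad\text{for all }k\ge K/\eta.
\]
\end{theorem}

\begin{proof}
The diagonal terms of $H$ are uniformly negligible on $Q$, and the remaining multilinear form attains its maximum at a vertex. By the Parisi formula \cite{Talagrand2006} and universality \cite{CarmonaHu2006}, $\max_QH\to\sqrt2\,\mathsf P_*$ in probability. Here $\mathsf P_*=\lim_{\beta\to\infty}\mathcal F(\beta)/\beta>0$, and $\mathcal F$ is the convex function
\[
\mathcal F(\beta)=\lim_{n\to\infty}\frac1n\,\E\log\sum_{x\in\{\pm1\}^n}e^{\beta nH(x)/\sqrt2}.
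\]
By Theorem~\ref{thm:main}, it suffices to show that $\Val_2\ge\sqrt2\,\mathsf P_*$. This computation is due to Montanari \cite{Montanari2019}. We recall it to make the external inputs explicit.

Let $\alpha(t)$ be the distribution function of the Parisi measure at $\beta>1$, and let $q$ be the largest point of its support. Let $X_t$ and $C_t$ be the first and second spatial derivatives of the solution of the Parisi equation, evaluated along the optimal diffusion. The following facts are standard; see \cite[Sections 1 and 2]{Lopatto2026}:
\[
X_0=0,\quad|X_t|\le1,\quad\mathrm{d}X_t=\beta C_t\dd B_t,\quad\frac{\mathrm{d}}{\mathrm{d}t}\E C_t=-\alpha(t)\beta^2\,\E C_t^2\ \text{ a.e.},\quad C_q=1-X_q^2,
\]
and $\E X_t^2=t$ on the support of the measure. Moreover $\mathcal F'(\beta)=\beta\int_0^1t\alpha(t)\dd t$ \cite{Panchenko2008}. Lopatto's theorem \cite[Theorem 1.1]{Lopatto2026} states that the support is the whole interval $[0,q]$.

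It follows that $u_t=\beta C_t$ is admissible on $[0,q]$, and that $\E C_t=\int_t^1\alpha$ there. Also $\beta(1-q)=\E u_q\le1$. Therefore
\[
\frac{\Val_2}{\sqrt2}\ge\int_0^q\E u_t\dd t=\mathcal F'(\beta)-\frac\beta2(1-q)^2\ge\frac{\mathcal F(\beta)-\log2}{\beta}-\frac1{2\beta}.
\]
Letting $\beta\to\infty$ completes the proof.
\end{proof}

This is the only proof that uses the preprint \cite{Lopatto2026}. Without it, Theorem~\ref{thm:main} and Example~\ref{ex:sign} already give more than $99.9\%$ of the numerically evaluated optimum.

\subsection{Optimality among decompositions}

For higher degrees, the appropriate benchmark is what other decompositions can achieve.

\begin{definition}
\label{def:regular}
A \emph{regular scheme} runs $K$ steps of \eqref{eq:dca} for a decomposition \eqref{eq:decomposition}, subject to two conditions. The $C^2$ function $\phi$ is independent of $J$ and satisfies $cI\preceq\Hess\phi\preceq CI$ on $Q$ with high probability. The starting point $x_0(J)\in Q$ satisfies $\norm{x_0(J)-x_0(J')}\le Cn^{-1/2}|J-J'|$. Here $K,c,C>0$ are independent of $n$.

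Let $\mathsf D_p$ be the supremum of the numbers $e$ for which some regular scheme has $H(x_K)\ge e$ with high probability in model (G).
\end{definition}

Let $\ALG_p$ be the infimum of the Parisi functional for the mixture $t^p$ over the extended class of order parameters in \cite[Section 2.2]{AMS2021}. We use two known results about it. First, if the infimum is attained, then the admissible controls constructed in the proof of \cite[Theorem 3]{AMS2021} have values tending to $\ALG_p$, so $\Val_p\ge\ALG_p$. Second, let $p$ be even and fix $C,\eps>0$. Huang and Sellke \cite{HuangSellke2025} proved that every map $J\mapsto x(J)\in Q$ with $\norm{x(J)-x(J')}\le Cn^{-1/2}|J-J'|$ satisfies $H(x(J))\le\ALG_p+\eps$ with high probability, uniformly over such maps.

\begin{proposition}
\label{prop:optimal}
For even $p$, we have $\Val_p\le\mathsf D_p\le\ALG_p$. If the infimum defining $\ALG_p$ is attained, the three numbers are equal.
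\end{proposition}

\begin{proof}
The scheme in Theorem~\ref{thm:main}, with $\eta=1$ and the starting point \eqref{eq:start}, is regular by Lemma~\ref{lem:metric}. This gives the lower bound.

For the upper bound, take a regular scheme and condition on $\phi$. The solution of the subproblem is a $c^{-1}$-Lipschitz function of its linear term. On the closed convex set of arrays $J$ satisfying (A1), we have
\[
\norm{\grad H_J(x)-\grad H_{J'}(x')}\le L\norm{x-x'}+p\,n^{-1/2}|J-J'|.
\]
By induction, $x_K$ is $C'n^{-1/2}$-Lipschitz in $J$ on this set, with $C'$ independent of $n$. Composing with the projection onto the set gives a globally Lipschitz map that agrees with $x_K$ with high probability. The theorem of Huang and Sellke now applies.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

A suitable DC decomposition can give DCA a guarantee on the quality of its solution. On random quadratic forms over the box, one convex component, chosen without seeing the instance, leads the classical iteration from a simple starting point to within any prescribed relative error of the global optimum. The number of steps is independent of the dimension. The proof uses the Hessian metric in two ways: its stiff direction makes DCA follow an expanding family of convex sets, and a small fixed perturbation prevents the iterates from tracking unstable critical points on their boundaries.

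Several questions remain open. We do not know whether a fixed decomposition can achieve an iteration bound polynomial in $1/\eps$. Homogeneity is used to verify (A2), so objectives that mix several degrees need a further argument. Finally, we have not shown that the usual quadratic decomposition falls short of the optimum, and its limiting value remains to be determined.

\end{document}
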